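# Least Squares Quantization of a Flat Gaussian Signal Just Above the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a band-limited Gaussian signal with flat spectrum is sent by pulse-code modulation (PCM) with many quanta, Lloyd's optimum scheme produces $\pi\sqrt3/2$ times the noise that Shannon's theory requires, a loss of 4.35 dB. We determine how much of this loss can be recovered when the receiver remains linear, the transmitter is unrestricted, and the pulses are sent slightly faster than the Nyquist rate. Let each pulse amplitude have $\nu$ values, let the pulse rate be $1/(1-\delta)$ times the Nyquist rate, and let $\nu\to\infty$ with $\delta\log\nu\to\rho$, where $0<\rho<\infty$. The least noise power over all linear receivers is shown to be asymptotic to $c(\rho)$ times the Shannon limit for the same bit rate, where $c$ is given by an explicit variational formula. The ordinary $\sin t/t$ receiver attains this value, with a transmitter that searches over long blocks. The function $c$ decreases strictly from $\pi\sqrt3/2$ to 1, and the limiting loss at $\rho=3/4$ is already below 0.1 dB. The lower bound rests on a sharp inequality for the distance to a sheared periodic grid.

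## I. INTRODUCTION

A PCM receiver is a simple device. It converts each received symbol into one of $\nu$ fixed voltages, the quanta, and uses that voltage as the amplitude of a pulse. For a signal $s(t)$ of bandwidth $W$ the output is

$$r(t)=\sum_j b_jK(t-t_j),\qquad K(t)=\frac{\sin 2\pi Wt}{2\pi Wt},\tag{1}$$

where $b_j$ is the quantum used at the instant $t_j$.

Lloyd [1] treats the case in which $t_j=j/2W$ and $b_j$ depends on $s(t_j)$ alone. If the samples have the standard normal density $f$, the best such scheme has noise power asymptotic to $\kappa/\nu^2$, where

$$\kappa=\frac1{12}\Big(\int f^{1/3}\Big)^3=\frac{\pi\sqrt3}{2}\approx2.72\tag{2}$$

(see [1]–[3]). For a Gaussian signal with flat spectrum, Shannon's limit at the same bit rate is $1/\nu^2$ [4]. The usual ways of approaching that limit replace (1) by a more elaborate decoder.

Suppose instead that we keep a linear receiver and space the pulses a little more closely. The pulse train then has a narrow guard band which (1) rejects, and the transmitter may put there whatever brings the samples nearest to the quanta. The extra pulses cost bits, so that the comparison with Lloyd's scheme must be made at equal bit rates.

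We ask for the least noise obtainable in this way, over all quanta, all pulse shapes, and all transmitters. We find it for the flat Gaussian signal, in the limit of many quanta, when the relative width of the guard band is of order $1/\log\nu$. The whole passage from Lloyd's constant to Shannon's takes place in this range.

## II. LINEAR RECEIVERS

Throughout, $s$ is a stationary Gaussian process with mean zero, unit power, and constant spectral density on $[-W,W]$. Logarithms are natural. The pulse instants are

$$t_j=j(1-\delta)/2W,\qquad 0\le\delta<1.$$

A *transmitter* is any rule, possibly randomized, that selects $b_j\in Q_j$ with knowledge of the entire signal. Each $Q_j$ is a fixed set of at most $\nu$ quanta. A *linear receiver* forms

$$r(t)=\sum_j b_jp_j(t),\tag{3}$$

where the $p_j$ are any fixed measurable real functions. They need not be band-limited or translates of one another. We require only that (3) converge in power. That is, if $r_{T_0}(t)$ is the sum of the terms with $|t-t_j|\le T_0$, then

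$$\lim_{T_0\to\infty}\limsup_{T\to\infty}\frac1T\int_0^TE\{(r-r_{T_0})^2\}\,dt=0.\tag{4}$$

The noise power is

$$N=\liminf_{T\to\infty}\frac1T\int_0^TE\{(r-s)^2\}\,dt.$$

We denote by $N(\nu,\delta)$ its infimum over quanta, transmitters, and linear receivers.

## III. NOISE POWER

For $\beta>0$ and $g>0$ put

$$\omega_\beta(g)=-\log\int_{-1/2}^{1/2}e^{-\beta u^2/g^2}\,du,$$

and let $\omega_\beta(0)=\infty$. Define

$$G(\beta)=\inf_g\int f(y)\,\omega_\beta(g(y))\,dy,\qquad D(\rho)=\sup_{\beta>0}\frac{G(\beta)-\rho}{\beta}.\tag{5}$$

The infimum is over probability densities $g$, which play the part of the fractional density of quanta. Our result is the following.

*For the signal and receivers of Section II, if $\nu\to\infty$ and $\delta\log\nu\to\rho$ with $0<\rho<\infty$, then*

$$\nu^2N(\nu,\delta)\to D(\rho).\tag{6}$$

*The limit is attained by the receiver (1), with one set of quanta used at all instants.*

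The bit rate is that of a Nyquist-rate system with $\nu_*=\nu^{1/(1-\delta)}\sim e^\rho\nu$ quanta. Shannon's limit is $\nu_*^{-2}$, and the ratio of $N(\nu,\delta)$ to it tends to

$$c(\rho)=e^{2\rho}D(\rho).\tag{7}$$

The corresponding ratio for Lloyd's scheme is $\kappa$.

In Appendix A we deduce (6) from two statements about finitely many variables. Here and below, $o(1)$ refers to $\nu\to\infty$ and is uniform in the dimension $n$ and in the subspaces, vectors, and symbols involved. We write $o(n)$ for $n\cdot o(1)$.

**(A)** *Let $\delta\log\nu\to\rho\in(0,\infty)$. Let $S\subset\mathbb R^n$ be a subspace of dimension $\delta n$ whose orthogonal projector has constant diagonal, and let $Y$ be standard normal in $\mathbb R^n$. There are a set $Q$ of $\nu$ quanta and a vector $\theta=\theta(Y)\in S$, with $\sum\theta_i^4\le n$, such that*

$$E\sum_i\operatorname{dist}^2(Y_i+\theta_i,Q)\le(D(\rho)+o(1))\,n/\nu^2.$$

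**(B)** *Let $\delta\log\nu\to\rho\in[0,\infty)$ and $(1-\delta)n\le m\le n$. Let $X$ be standard normal in $\mathbb R^m$, let $a_1,\dots,a_n\in\mathbb R^m$ be fixed, and let $b_i$ be random variables with values in sets $Q_i$ of at most $\nu$ points. Then*

$$E\Big|X-\sum_i b_ia_i\Big|^2\ge(D(\rho)-o(1))\,n/\nu^2.$$

Statement (A) is proved in Sections IV and V, and (B) in Sections VI and VII. We use five standard facts, in which $H$ denotes entropy.

1. A discrete estimate $\hat X$ of a standard normal vector in $\mathbb R^k$, with total mean square error $\Delta$, has $H(\hat X)\ge\frac k2\log(k/\Delta)$ [4].
2. For probability laws $P,P_0$ and bounded $\phi$, we have $E_P\phi+\mathrm{KL}(P\|P_0)\ge-\log E_{P_0}e^{-\phi}$ [5].
3. Suppose a function of $n$ independent variables changes by at most $a$ when one variable is changed. Then each of its one-sided deviations from the mean by $t$ or more has probability at most $\exp(-2t^2/na^2)$ [5].
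4. The maximum of $k$ centered $a$-Lipschitz functions of a standard normal vector has mean at most $a\sqrt{2\log k}$ [5].
5. On a space of dimension at most $d$, a list of $k\ge d$ conditions of the form "affine function $\ge0$" has at most $(ek/d)^d$ patterns of truth values. This follows from Sauer's lemma [6], since no $d+1$ such conditions can show all patterns.

## IV. THE BEST QUANTA

A change of variable gives

$$\omega_\beta(g)=\tfrac12\log(\beta/\pi)-\log g-\log\operatorname{erf}(\sqrt\beta/2g).\tag{8}$$

The function $\omega_\beta(g)$ is nonnegative, increasing and concave in $\beta$, and decreasing in $g$. It is convex in $g$, because $g\operatorname{erf}(\sqrt\beta/2g)$ is the perspective of a concave function. Jensen's inequality and (8) give

$$\omega_\beta(g)\le\frac{\beta}{12g^2},\qquad \omega_\beta\Big(\frac g{1+u}\Big)\le\omega_\beta(g)+\log(1+u),\quad u\ge0.\tag{9}$$

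Taking $g$ proportional to $f^{1/3}$ shows that $G(\beta)\le\kappa\beta$. Also, by (8),

$$G(\beta)=\tfrac12\log(2e\beta)+\Gamma(\beta),\qquad \Gamma(\beta)=\inf_g\int f\Big[\log\frac fg-\log\operatorname{erf}\frac{\sqrt\beta}{2g}\Big].\tag{10}$$

Here $\Gamma$ is nonnegative and nonincreasing, and the choice $g=f$ shows that $\Gamma(\beta)\to0$ as $\beta\to\infty$. It follows that $e^{-2\rho}\le D(\rho)\le\kappa$, and that the supremum in (5) is attained when $\rho>0$. Being convex, $D$ is continuous for $\rho>0$.

Call a density *regular* if it is real analytic and exceeds $a/(1+y^2)$ for some $a>0$. The regular densities form a convex set, and they suffice for the infimum in (5). To see this, convolve a given $g$ with a narrow Cauchy kernel and mix the result with a small proportion of a fixed Cauchy density. Dominated convergence applies as the kernel narrows, and (9) bounds the cost of the admixture.

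For regular $g$, put $\Omega(\beta)=\int f\omega_\beta(g)$ and

$$w(y,u)=\exp\{\omega_\beta(g(y))-\beta u^2/g(y)^2\},\qquad |u|\le\tfrac12.$$

This is a probability density in $u$. It will be the distribution of the error, measured in quantizing steps, at voltage $y$. With it we associate the numbers

$$D_1=\iint fw\,\frac{u^2}{g^2}=\Omega'(\beta),\qquad \rho_1=\iint fw\log w=\Omega(\beta)-\beta\Omega'(\beta).$$

We show that, for $\rho>0$ and $\varepsilon_0>0$, a regular $g$ and a number $\beta$ can be chosen so that

$$\rho_1<\rho,\qquad D_1<D(\rho)+\varepsilon_0.\tag{11}$$

Take $\rho'>0$ slightly less than $\rho$, and let $1/t_0$ attain the supremum defining $D(\rho')$. The function $\Psi(g,t)=t[\Omega(1/t)-\rho']$ is convex in $g$, and concave and smooth in $t$. Since $[t_0/2,2t_0]$ is compact, the minimax theorem [7] permits interchange of the infimum over $g$ and the maximum over this interval. Thus for any $\varepsilon>0$ some regular $g$ has $\Psi\le D(\rho')+\varepsilon$ throughout the interval.

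As $\Psi(g,t_0)\ge D(\rho')$, there is a point $t$ of the interval at which $|\partial_t\Psi|\le2\varepsilon/t_0$. For $\beta=1/t$ we find

$$\rho_1=\rho'+\partial_t\Psi,\qquad D_1=\Psi-t\,\partial_t\Psi\le D(\rho')+5\varepsilon.$$

This gives (11) when $\varepsilon$ is small.

Let $P$ be the distribution function of $g$. We take as quanta the points

$$Q=\{P^{-1}((j-\tfrac12)/\nu):j=1,\dots,\nu\}.$$

An interval free of quanta has $g$-mass at most $1/\nu$. Applying this to the interval that extends from $y$ in the direction of the origin, we obtain, for large $\nu$ and all $y$,

$$\nu\operatorname{dist}(y,Q)\le(2+y^2)/a.\tag{12}$$

## V. QUANTIZATION PROCEDURE

We now prove (A). A small vector $\theta$ hardly alters the voltages $Y_i$, but it changes completely their positions between adjacent quanta. We show that $S$ offers enough nearly independent trials to find an unusually good one.

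Let $u(y)$ be $\nu P(y)-\frac12$, reduced modulo 1 to $[-\frac12,\frac12)$. Fix a large $\Lambda$. For $|y|\le\Lambda$ put $\gamma(y,u)=u^2/g(y)^2$. For $|y|>\Lambda$ put $\gamma=0$ and redefine $w=1$. Then $\gamma$ and $\log w$ are bounded, and they are continuous periodic functions of $u$, uniformly in $y$. Moreover

$$\iint fw\gamma\le D_1,\qquad\iint fw\log w\le\rho_1.\tag{13}$$

Suppose that $t,t'\to0$ and $\nu|t-t'|\to\infty$. For integrable $\phi$ and integers $(j,k)\ne(0,0)$, we claim that

$$\int\phi(y)\exp\{2\pi i\nu[jP(y+t)+kP(y+t')]\}\,dy\to0.\tag{14}$$

If $j+k\neq0$, the bracket converges in $C^2$ on compact sets to $(j+k)P$, and the condition on $t-t'$ is not needed. If $j+k=0$, the bracket divided by $t-t'$ converges in the same sense to $jg$. Either limit has nonvanishing derivative outside a discrete set, since $g$ is positive, analytic, and not constant. Integration by parts proves (14) for smooth $\phi$ with compact support avoiding that set. Such functions are dense in $L^1$.

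By trigonometric approximation, we may therefore treat $u(Y_i+t)$ and $u(Y_i+t')$ as uniform variables, independent of each other and of $Y_i$. The resulting error is $o(1)$ in the expectations of $w$, $w\gamma$, $w\log w$, and the product of two factors $w$.

Let $\theta$ be an isotropic Gaussian vector in $S$, scaled so that each coordinate has variance $\delta^2$. The set

$$\Theta=\Big\{\theta\in S:\sum\theta_i^4\le6\delta^4n\Big\}$$

has probability at least $\frac12$. Let $\mu$ be the law of $\theta$ conditioned on $\Theta$. A member of $\Theta$ has at most $6\delta^2n=o(n)$ coordinates exceeding $\sqrt\delta$ in modulus, and we call these exceptional. Note that $n\ge1/\delta\to\infty$.

For $v\in S$ let $A(v)=\{i:|v_i|\le\delta^{-1/4}/\nu\}$. By fact 5, the family $\mathcal A$ of all these sets satisfies

$$|\mathcal A|\le(2e/\delta)^{\delta n}=e^{o(n)}.\tag{15}$$

Fix a set $A$ of indices. The corresponding principal submatrix of the projector on $S$ has eigenvalues $\lambda_k\in[0,1]$ with sum $\delta|A|$. If $v$ is the difference of two independent unconditioned copies of $\theta$, then

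$$E\exp\Big\{-\delta\nu^2\sum_{i\in A}v_i^2\Big\}=\prod_k(1+4\delta^2\nu^2\lambda_k)^{-1/2}\le(\delta\nu)^{-\delta|A|},$$

because $1+z\lambda\ge(1+z)^\lambda$ for $z\ge0$ and $0\le\lambda\le1$. Markov's inequality now shows that, for independent $\theta,\theta'$ with law $\mu$,

$$\Pr\{A(\theta-\theta')=A\}\le4e^{\sqrt\delta|A|}(\delta\nu)^{-\delta|A|}\le4e^{-\rho_1|A|}\tag{16}$$

for large $\nu$. The last step uses $\rho_1<\rho$.

For $\theta\in\Theta$, let $w_i(\theta)$ and $\gamma_i(\theta)$ be the values of $w$ and $\gamma$ at $(Y_i,u(Y_i+\theta_i))$. Put $W_\theta=\prod_iw_i(\theta)$. Fix $\varepsilon>0$, and let $\mathcal E_\theta$ be the event that

$$\sum_i\gamma_i(\theta)\le(D_1+\varepsilon)n,\qquad\sum_{i\in A}\log w_i(\theta)\le\rho_1|A|+\varepsilon n\quad\text{for all }A\in\mathcal A.$$

We estimate the first two moments of $Z=\int W_\theta1_{\mathcal E_\theta}\,d\mu(\theta)$.

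By (14), $EW_\theta=e^{o(n)}$. When the law of $Y$ is weighted by $W_\theta/EW_\theta$, its coordinates remain independent. At every nonexceptional index, (13) and (14) bound the weighted means of $\gamma_i$ and $\log w_i$ by $D_1+o(1)$ and $\rho_1+o(1)$. Fact 3 and (15) then give $\mathcal E_\theta$ weighted probability at least $\frac12$. Hence $EZ\ge e^{-o(n)}$.

For a pair $\theta,\theta'$ put $A=A(\theta-\theta')$. The definition of $\mathcal E_\theta$ gives

$$E\{W_\theta W_{\theta'}1_{\mathcal E_\theta}\}\le e^{\rho_1|A|+\varepsilon n}\prod_{i\in A}E\{w_i(\theta')\}\prod_{i\notin A}E\{w_i(\theta)w_i(\theta')\}.$$

All factors in the products are bounded. By (14), all but $o(n)$ of them are $1+o(1)$, uniformly. Averaging with (15) and (16), we obtain $EZ^2\le e^{\varepsilon n+o(n)}$. Consequently

$$\Pr\Big\{\min_{\theta\in\Theta}\sum_i\gamma_i(\theta)\le(D_1+\varepsilon)n\Big\}\ge\frac{(EZ)^2}{EZ^2}\ge e^{-\varepsilon n-o(n)}.$$

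The minimum changes by at most $\max\gamma$ when one $Y_i$ is changed. By fact 3, its mean is at most $n(D_1+\varepsilon+\sqrt\varepsilon\max\gamma+o(1))$. Since $\varepsilon$ is arbitrary, the mean is at most $n(D_1+o(1))$. The transmitter uses a minimizing $\theta$, which can be selected measurably because $\Theta$ is compact and the sum is continuous in $\theta$.

If $|Y_i|\le\Lambda$ and $i$ is not exceptional, then

$$\nu^2\operatorname{dist}^2(Y_i+\theta_i,Q)\le\gamma_i(\theta)+o(1).$$

At any other index, (12) bounds the left side by $a'(1+Y_i^4+\theta_i^4)$, where $a'$ depends only on $g$. These indices contribute at most

$$a'n\int_{|y|>\Lambda}(1+y^4)f(y)\,dy+o(n)$$

in expectation. Since $\Lambda$ may be taken large and $\varepsilon_0$ in (11) small, (A) follows.

## VI. PERIODIC QUANTA

Nonorthogonal pulses shear the grid of possible outputs. To limit what can be gained by this, we first consider quanta that repeat periodically along the whole voltage axis. For a positive definite matrix $C$ write $|y|_C^2=y^{\mathsf T}C^{-1}y$.

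*Let $Q_1,\dots,Q_n$ be nonempty discrete periodic subsets of the line. Let $U_1,\dots,U_n$ be independent, each uniform over a period of the corresponding set. Then*

$$E\exp\Big\{-\min_{b\in\prod Q_i}|U-b|_C^2\Big\}\le\prod_{i=1}^nE\exp\Big\{-\frac{\operatorname{dist}^2(U_i,Q_i)}{C_{ii}}\Big\}.\tag{17}$$

There is equality when $C$ is diagonal.

We begin in one dimension. For a bounded Lipschitz function $V$, let

$$\psi_V(y)=\min_t\{(y-t)^2+V(t)\}.$$

Put $\Xi(a)=\int_0^ae^{-u^2}du$ and $\Phi(a)=e^{-a^2}+2a\,\Xi(a)$. We claim that

$$\int_0^Te^{-\psi_V(y)}dy\le\int_0^Te^{-V(t)}\,\Phi(V'(t)/2)\,dt+O(1),\tag{18}$$

with equality up to $O(1)$ if $t^2+V(t)$ is convex. The $O(1)$ depends only on bounds for $V$ and $V'$.

A minimizing $t$ is a nondecreasing function of $y$. Fill in the jumps of its graph to obtain a curve, which is Lipschitz in the parameter $y+t$. Along this curve $a=y-t$ is bounded. Since $dy=0$ on the inserted segments, we have almost everywhere on the curve

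$$e^{-\psi_V}dy=e^{-V-a^2}(dt+da)=e^{-V}\big[e^{-a^2}+V'\,\Xi(a)\big]dt+d\big(e^{-V}\Xi(a)\big).$$

The last term integrates to $O(1)$. The bracket has derivative $(V'-2a)e^{-a^2}$ with respect to $a$, so its maximum is $\Phi(V'/2)$. This proves (18). If $t^2+V$ is convex, then $t$ is a minimizer at every point of the curve. Hence $2a=V'(t)$ for almost all $t$, which gives the equality.

Next, $\Phi(0)=1$, $\Phi'(0)=0$, and $\Phi''(a)=2e^{-a^2}$. Therefore

$$\Phi(a)=1+\frac1{\sqrt\pi}\int_{-\infty}^\infty(1-\cos az)\,\frac{e^{-z^2/4}}{z^2}\,dz.$$

Since $(1-\cos az)(1-\cos bz)\ge0$ and $\Phi\ge1$, it follows that

$$\tfrac12[\Phi(a+b)+\Phi(a-b)]\le\Phi(a)+\Phi(b)-1\le\Phi(a)\Phi(b).\tag{19}$$

We now impose the constraints in (17) one at a time. Let $\phi_k$ be the minimum of $|U-b|_C^2$ when $b_i\in Q_i$ is required only for $i\le k$, so that $\phi_0=0$. Let $v$ be the $k$th column of $C$ divided by $\sqrt{C_{kk}}$. Every vector is uniquely of the form $tv+z$ with $z_k=0$, and then $|tv+z|_C^2=t^2+|z|_C^2$. Define

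$$V(t)=\min\{|z|_C^2:\ z_k=0,\ U_i+tv_i+z_i\in Q_i\text{ for }i<k\},$$

and let $\Pi=\{t:U_k+tv_k\in Q_k\}$. Then

$$\phi_{k-1}=\psi_V(0),\qquad\phi_k=\min_{t\in\Pi}\{t^2+V(t)\}.$$

The function $V$ depends only on $U_1,\dots,U_{k-1}$, and the set $\Pi$ only on $U_k$. They are thus independent, and both are stationary in $t$. Also $V$ is bounded and Lipschitz, with nonrandom bounds.

We replace $V$ and $\Pi$ by functions for which (18) is an equality. First put

$$V_1(t)=\sup_y\{\psi_V(y)-(y-t)^2\}.$$

Then $V_1\le V$, $\psi_{V_1}=\psi_V$, and $t^2+V_1$ is convex. Second, between consecutive points $p<p'$ of $\Pi$, put $V_2(t)=(t-p)(p'-t)$. Then $t^2+V_2$ is the piecewise linear interpolant of $t^2$ on $\Pi$. It is convex, and

$$\psi_{V_2}(0)=\operatorname{dist}^2(0,\Pi)=\operatorname{dist}^2(U_k,Q_k)/C_{kk}.$$

Both functions are stationary, bounded, and Lipschitz. Since $V_2$ vanishes on $\Pi$, we have $\phi_k\ge\psi_{V_1+V_2}(0)$.

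Reflection of each gap of $\Pi$ shows that $(V_2(t),V_2'(t))$ has the same law as $(V_2(t),-V_2'(t))$. Independence and (19) give, for almost all $t$,

$$E\Big\{e^{-V_1-V_2}\Phi\Big(\frac{V_1'+V_2'}2\Big)\Big\}\le E\Big\{e^{-V_1}\Phi\Big(\frac{V_1'}2\Big)\Big\}\,E\Big\{e^{-V_2}\Phi\Big(\frac{V_2'}2\Big)\Big\}.$$

The last factor does not depend on $t$. Average over $[0,T]$, use (18) on the left and its equality case twice on the right, and let $T\to\infty$. By stationarity,

$$Ee^{-\phi_k}\le Ee^{-\phi_{k-1}}\cdot E\exp\{-\operatorname{dist}^2(U_k,Q_k)/C_{kk}\}.$$

This proves (17) by induction.

The case $Q_i=\mathbb Z$ is of separate interest. It says that the mean of $e^{-\beta|y|^2}$ over the Voronoi cell of a lattice with dual basis $v_1,\dots,v_n$ is at most $\exp\{-\sum\omega_\beta(|v_i|)\}$, its value for orthogonal $v_i$ of the same lengths.

## VII. THE LOWER BOUND

We turn to (B). Fix $\beta>0$, write $\omega=\omega_\beta$, and let $\Delta$ be the left side of (B). Since $D(\rho)\le\kappa<3$, we may assume $\Delta\le3n/\nu^2$.

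The vectors $a_i$ may be nearly dependent, and the quanta may be spread over many scales. These difficulties are removed in Appendix B, where the following is proved.

*For $0<\varepsilon<\frac14$ there is $R=R(\varepsilon,\rho)$, and for every sufficiently small $\eta>0$ there is $M_1$, with this property. For large $\nu$ one can find a number $M\in[1/\eta,M_1]$, a vector $b$ consisting of $n'\ge(1-2\varepsilon)n$ of the symbols, a centered Gaussian vector $Y\in\mathbb R^{n'}$ with covariance $C$, and a random vector $\theta$, such that*

$$\|C\|\le M,\qquad C_{ii}\le R^2,\qquad(C^{-1})_{ii}\le2,\tag{20}$$

$$E|Y+\theta-b|_C^2\le\Delta+\eta n/\nu^2,\tag{21}$$

$$I(Y;\theta)\le\Big(\frac\rho{1-\varepsilon}+5\eta\Big)n.\tag{22}$$

*Moreover, $\theta$ lies in a fixed subspace of dimension at most $2\alpha n$, where $\alpha=\eta/(M\log M)$.*

Here $I$ is mutual information. Since $1/\alpha\le M^3$, we have

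$$\alpha\log(z/\alpha)\le4\eta/M,\qquad1\le z\le1/\eta.\tag{23}$$

Put $U=Y+\theta$ and $\sigma_i=\sqrt{C_{ii}}$. By (20), $2^{-1/2}\le\sigma_i\le R$.

We shall use a window length $\ell=\sqrt\varepsilon$ and a constant $L$ so large that

$$\int f\,\omega(g+4R/L)\ge G(\beta)-\varepsilon\quad\text{whenever }g\ge0,\ \int g\le1.\tag{24}$$

To see that such an $L$ exists, put $a=4R/L$. Consider the function equal to $g+a$ on $|y|\le a^{-1/2}$ and to $f$ elsewhere. Its integral exceeds 1 by at most $2\sqrt a$ plus a Gaussian tail probability. Normalize it by means of (9) and use it in (5). Since $f\omega(f)$ is integrable, the errors tend to zero with $a$, uniformly in $g$. The number $\eta\le\varepsilon$ will be chosen after $L$.

Cut each coordinate axis into windows of length $\ell$, with independent uniform offsets $\tau$. Let $B=\prod[y_i,y_i+\ell)$ be the box containing $U$. To the quanta in $[y_i,y_i+\ell)$ add $p=\lceil\ell\nu/L\rceil$ points at spacing $\ell/p$, and repeat the resulting set with period $\ell$. This periodic set has gaps at most $L/\nu$. It has at most $k_i(y_i)$ points per period, where

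$$k_i(y)=p+\max\{p,\ |Q_i\cap[y,y+\ell)|\}.$$

Let $\phi_B$ be the squared $C$-distance to the product of these periodic sets.

If $b_i$ is in its window, it belongs to the periodic set. Otherwise replace it by one of its two neighbors in that set, independently and without bias. By (20), each replacement adds at most $L^2/2\nu^2$ to the mean squared distance. By (20) and (21), the expected number of replacements is at most

$$\sum_iE|U_i-b_i|/\ell\le2n\sqrt M/(\ell\nu)=o(n).$$

Hence

$$\nu^2E\phi_B(U)\le\nu^2\Delta+\eta n+o(n).\tag{25}$$

Next let $U^*$ be a uniform point of $B$, and let $h$ denote differential entropy. The mean divergence of the law of $U$, given $(\theta,\tau,B)$, from the uniform law on $B$ is

$$n'\log\ell-h(U\mid\theta,\tau,B)=h(U^*\mid\theta,\tau)-h(Y\mid\theta).$$

Because of the random offsets, $U^*-U$ is independent of $Y$, and its coordinates are independent with variance $\ell^2/6$. The Gaussian bound on entropy gives

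$$h(U^*\mid\theta,\tau)\le h(Y+U^*-U)\le h(Y)+\frac{\ell^2}{12}\operatorname{tr}C^{-1}.$$

The mean divergence is therefore at most $I(Y;\theta)+\varepsilon n$.

Apply fact 2 to $\beta\nu^2\phi_B$, and then (17) with the matrix $C/\beta\nu^2$. The integral of a Gaussian over a centered interval is concave in the length of the interval. Each factor in (17) is thus largest for equal gaps, and is at most $\exp\{-\omega(\sigma_ik_i(y_i)/\nu\ell)\}$. Averaging over the offsets, we obtain

$$\beta\nu^2E\phi_B(U)+I(Y;\theta)+\varepsilon n\ge\sum_iEF_i(Y_i+\theta_i),\tag{26}$$

where

$$F_i(y)=\frac1\ell\int_{y-\ell}^y\omega\Big(\frac{\sigma_ik_i(t)}{\nu\ell}\Big)dt.$$

For any constant $t$, the function $y\mapsto\sigma_ik_i(\sigma_iy+t)/\nu\ell$ is, for large $\nu$, at most $4R/L$ plus a nonnegative function of integral at most 1. So (24) gives

$$EF_i(Y_i+t)\ge G(\beta)-\varepsilon\qquad\text{for every constant }t.\tag{27}$$

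It remains to allow for the dependence of $\theta$ on $Y$. The information (22) is not small, but the dimension of the range of $\theta$ is.

Put $a_0=\omega(1/L)$. Then $0\le F_i\le a_0$, and $F_i$ has Lipschitz constant at most $a_0/\ell$. There are at most $L/\ell$ disjoint windows holding more than $p$ quanta. Hence $F_i$ equals a constant, which we call $F_i(\infty)$, outside at most $L/\ell$ intervals of length $3\ell$. Inequality (27) holds also for $t=\infty$.

Divide the line into half-open cells of length $\varepsilon\ell/a_0$. If the cell containing $\theta_i$ is within $R\sqrt{a_0/\varepsilon}$ of one of the intervals just described, let $\hat\theta_i$ be its left endpoint. Otherwise let $\hat\theta_i=\infty$. The Lipschitz bound and Chebyshev's inequality give

$$E|F_i(Y_i+\theta_i)-F_i(Y_i+\hat\theta_i)|\le2\varepsilon.$$

Each $\hat\theta_i$ is determined by comparing $\theta_i$ with at most $k_0$ thresholds, where $k_0$ does not depend on $\eta$, $\nu$, or $n$. If $\eta\le1/(ek_0)$, fact 5 and (23) show that $\hat\theta$ has at most $\exp(8\eta n/M)$ values.

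For each fixed value, $\sum F_i(Y_i+\hat\theta_i)$ is a function of a standard normal vector with Lipschitz constant at most $\sqrt{nM}\,a_0/\ell$. By fact 4, the largest shortfall of these sums below their means has expectation at most $4a_0n\sqrt\eta/\ell$. Choose $\eta$ to make this less than $\varepsilon n$. The right side of (26) is then at least $(1-2\varepsilon)nG(\beta)-4\varepsilon n$.

Together with (22) and (25), this gives

$$\frac{\beta\nu^2\Delta}{n}\ge(1-2\varepsilon)G(\beta)-\frac\rho{1-\varepsilon}-(10+\beta)\varepsilon-o(1).$$

Since $\varepsilon$ and $\beta$ are arbitrary, (B) is proved.

## VIII. PROPERTIES OF THE LIMIT

Substitution of $\beta=ze^{2\rho}/2$ in (5), (7), and (10) gives

$$c(\rho)=\sup_{z>0}\frac{1+\log z+2\Gamma(ze^{2\rho}/2)}{z}.\tag{28}$$

The function $\Gamma$ is strictly decreasing. Indeed, let $\beta<\beta'$. If $\int f\omega_\beta(g)\le G(\beta)+1$, then by Markov's inequality $g$ exceeds a fixed positive number on a set of $f$-probability at least $\frac12$. On that set, the passage from $\beta$ to $\beta'$ lowers the bracket in (10) by at least a fixed positive amount. Since the supremum in (28) is attained for $\rho>0$, it follows that *$c$ is strictly decreasing*.

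The numerator in (28) equals $2(G(\beta)-\rho)$, and so increases with $z$. For large $\rho$ it is negative at $z=e^{-2}$. Thus

$$1\le c(\rho)\le1+2e^2\,\Gamma(e^{2\rho-2}/2)\to1,\qquad\rho\to\infty.$$

Shannon's limit is approached, although it is not reached at any finite $\rho$.

At the other end, fix $a,\Lambda>0$. As $\beta\to0$, the ratio of $\omega_\beta(g+a)$ to $\beta/[12(g+a)^2]$ tends to 1 uniformly in $g\ge0$. Hölder's inequality on $[-\Lambda,\Lambda]$ therefore gives

$$\liminf_{\beta\to0}\frac{G(\beta)}\beta\ge\frac{\big(\int_{-\Lambda}^\Lambda f^{1/3}\big)^3}{12(1+2a\Lambda)^2}.$$

Letting $a\to0$ and then $\Lambda\to\infty$, we find $D(0)=\kappa$. As a supremum of decreasing affine functions, $D$ is continuous from the right. Hence $c(\rho)\to\kappa$ as $\rho\to0$. By the lower bound, a guard band of relative width $o(1/\log\nu)$ cannot improve Lloyd's constant.

The descent between these values is rapid. Taking $g=f\le(2\pi)^{-1/2}$ in (10) gives

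$$G(\beta)\le\tfrac12\log(2e\beta)-\log\operatorname{erf}\sqrt{\pi\beta/2}=\tfrac12+\omega_\beta\big((2\pi)^{-1/2}\big).$$

The right side is concave in $\beta$ and lies below its tangent at $\beta=2$. With $\operatorname{erf}\sqrt\pi=0.98781\ldots$ and $e^{-\pi}=0.04321\ldots$, this yields $G(\beta)\le0.7492+0.2282\,\beta$. Therefore

$$c(3/4)\le c(0.7492)\le0.2282\,e^{1.4984}<1.022.$$

In the limit of many quanta, a guard band of relative width $3/(4\log\nu)$ thus reduces the loss from 4.35 dB to less than 0.1 dB.

These statements are asymptotic. We have not estimated how large $\nu$ must be, and we claim no bound on the delay or the labor of the transmitter.

## ACKNOWLEDGMENT

The model, and the treatment of the sampling series in Appendix A, follow Lloyd [1]. The constant (2) is due to Panter and Dite [2], and a general rigorous proof is in [3].

Moving quantization error into a rejected band is the classical idea of noise shaping [8]. Ordentlich and Erez [9] analyze its best use with a feedback filter, and Quevedo and Goodwin [10] study transmitters that look ahead. Zamir, Kochman, and Erez [11] reach Shannon's limit with filters and entropy-coded vector quantization, and trellis-coded quantization [12] comes close to it with a finite-state decoder. Shevchenko, Kögler, Hassani, and Mondelli [13] prove sharp lower bounds for Gaussian sources and linear decoders when the encoder is a linear map followed by an entrywise function. For unrestricted transmitters in the present problem, the best published lower bound known to us is Shannon's, which gives only $c(\rho)\ge1$.

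Agrell and Allen [14] show that shearing improves a product lattice as a quantizer. Inequality (17) limits the effect of shearing from the other side. Magazinov [15] proves a different sharp inequality for Voronoi cells, comparing the second moment with the covering radius.

Several devices in the proofs are borrowed. The combination of a second moment with concentration in Section V is Frieze's [16]. The monotone curve of minimizers in Section VI comes from Hopf's treatment of Burgers' equation [17]. Random rounding and the selection of subsets of maximal volume are standard.

## APPENDIX A

We first deduce the lower half of (6) from (B). For any $t$, the samples $s(t+k/2W)$, $k=0,\dots,m-1$, are independent and standard normal. The values of $r_{T_0}$ at these instants are fixed linear combinations of at most $m/(1-\delta)+O(1)$ symbols, where the $O(1)$ depends on $T_0$ but not on $m$ or $t$. For large $m$ we may apply (B), with $\delta+1/\nu$ in place of $\delta$ and with idle symbols added if necessary.

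Averaging over $0\le t<1/2W$ shows that the noise power of $r_{T_0}$ is at least $(D(\rho)-o(1))/\nu^2$. This bound does not depend on $T_0$. It passes to $r$ by (4) and Minkowski's inequality. The argument applies also when $\rho=0$.

For the upper half put $W'=W/(1-\delta)$. For a stationary sequence $v_j$ of finite power, attached to the instants $t_j$, define

$$(\mathcal Lv)(t)=(1-\delta)\sum_jv_jK(t-t_j).$$

The numbers $(1-\delta)K(t-t_j)$ are the Fourier coefficients on $[-W',W']$ of the function $e^{2\pi i\lambda t}1_{|\lambda|\le W}$. This function has bounded variation, so its symmetric partial sums converge boundedly [18]. The limit has modulus at most 1 and vanishes outside $[-W,W]$.

By the spectral representation, the series for $\mathcal Lv$ converges in mean square, and $E\{(\mathcal Lv)(t)^2\}$ is at most the spectral mass of $v$ in $[-W,W]$. The mean square truncation error is bounded and periodic in $t$, so (4) follows by dominated convergence.

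Let the transmitter add to $s(t_j)$ an independent Gaussian sequence with the same spectral height on $W<|\lambda|<W'$ and no power elsewhere. The sums $Y_j$ are independent, with variance $1/(1-\delta)$, and $\mathcal LY=s$. We divide all voltages by $(1-\delta)^{-1/2}$, which changes the noise by a factor $1+o(1)$.

Put $\delta'=\delta(1-1/\nu)$. For even $n$, let $S$ be the space of real vectors whose discrete Fourier transform is supported on $|k/n-\frac12|\le\delta'/2$. Its projector is circulant, and its relative dimension tends to $\delta'$ as $n\to\infty$. Apply (A) to successive blocks of $n$ values $Y_j$, and let $b_j$ be the quantum nearest to $Y_j+\theta_j$. A uniformly random origin for the blocks makes the sequences jointly stationary. The output $r=\mathcal Lb$ has the form (1), once constant factors are absorbed in the quanta, and

$$r-s=\mathcal L(b-Y-\theta)+\mathcal L\theta.$$

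By (A), the first term has power at most $(D(\rho)+o(1))/\nu^2$.

To bound the second term, choose a finite real filter whose gain is at least 1 on $[-W,W]$ and at most $\nu^{-2}$ on the band used to define $S$. This is possible because the two closed bands are disjoint, and the filter does not depend on $n$. The power of $\mathcal L\theta$ is at most that of the filtered sequence $\theta$.

Except at a bounded number of positions in each block, the filtering agrees with cyclic convolution. These regular positions contribute power at most $\nu^{-4}$, since $\sum\theta_i^2\le n$. The others contribute at most a constant times $n^{-1/2}$, since $\max\theta_i^2\le\sqrt n$. For each $\nu$ we take $n$ so large that the total is at most $2\nu^{-4}$. This completes the deduction of (6).

## APPENDIX B

We prove the reduction stated in Section VII. Write $Z=\sum b_ia_i$. Since $\Delta\le3n/\nu^2$, fact 1 gives, for large $\nu$,

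$$H(b_1,\dots,b_n)\ge n\log\nu-(\rho+1)n.\tag{29}$$

Set

$$H_0=4+(\rho+2)/\varepsilon,\qquad R=\varepsilon^{-1/2}e^{(H_0+2)/\varepsilon}.$$

We may multiply $b_i$ by any positive factor and divide $a_i$ by the same factor. The entropy $H(\lfloor2^kb_i\rfloor)$ rises with $k$, in steps of at most $\log2$, from at most $\log2$ to $H(b_i)$. If $H(b_i)>H_0$, we can therefore scale so that

$$H_0<H(\lfloor b_i\rfloor)\le H_0+1.$$

If $H(b_i)\le H_0$, we scale so that $|a_i|<1/R$. In both cases $H(\lfloor b_i\rfloor)\le H_0+1$.

For a set $A$ of indices, let $\operatorname{vol}A$ be the $|A|$-dimensional volume spanned by the corresponding $a_i$, with $\operatorname{vol}\emptyset=1$. Choose $A$ to maximize $R^{|A|}\operatorname{vol}A$, and let $J_1$ be its complement. Each vector indexed by $A$ is then at distance at least $1/R$ from the span of the others indexed by $A$. Each vector indexed by $J_1$ is within $1/R$ of the span of those indexed by $A$. In particular, $H(\lfloor b_i\rfloor)>H_0$ for $i\in A$.

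The orthogonal complement of this span has dimension $k=m-|A|$, and $|J_1|\le k+\delta n$. Suppose that $k>\varepsilon|J_1|$. The projection of $Z$ on the complement involves only the symbols in $J_1$. Round these to neighboring integers, independently and without bias. We obtain an estimate of the projection of $X$ with entropy at most $(H_0+2)k/\varepsilon$ and error at most $\Delta+k/(4\varepsilon R^2)$. Fact 1 gives

$$\frac\Delta k+\frac1{4\varepsilon R^2}\ge e^{-2(H_0+2)/\varepsilon}=\frac1{\varepsilon R^2},$$

so that $k\le R^2n/\nu^2$. In all cases, then, $|J_1|\le\delta n+\varepsilon|J_1|+R^2n/\nu^2$, and

$$|J_1|\log\nu\le\Big(\frac\rho{1-\varepsilon}+o(1)\Big)n.\tag{30}$$

Next choose $J_2\subset A$ to maximize $\operatorname{vol}J_2$, and put $J_3=A\setminus J_2$. The vectors indexed by $J_3$ are within distance 1 of the span of those indexed by $J_2$. In that span, the basis $v_i$ dual to the $a_i$, $i\in J_2$, has $|v_i|\le1$. Let $u_i$ be its Gram–Schmidt orthonormalization.

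Reveal first all symbols outside $J_2$, and then those of $J_2$ in order. For $i\in J_2$ we have $b_i=z_i+\sigma\langle Z,u_i\rangle$, where $0<\sigma\le1$ and $z_i$ is determined by the earlier symbols. Put $\Delta_i=E\langle X-Z,u_i\rangle^2$, so that $\sum\Delta_i\le\Delta$. The integer $\lfloor b_i\rfloor-\lfloor z_i\rfloor$ has mean modulus at most $3+\Delta_i$. Comparison with the distribution $2^{-|j|}/3$ bounds its entropy by $4+\Delta_i$.

The earlier symbols thus carry at least $H_0-4-\Delta_i$ nats of information about $b_i$. By the chain rule,

$$H(b_1,\dots,b_n)\le n\log\nu-(H_0-4)|J_2|+\Delta.$$

Comparison with (29) gives $|J_2|\le\varepsilon n$. Hence $n'=|J_3|\ge(1-2\varepsilon)n$ for large $\nu$.

For $i\in J_3$, let $a_i'$ be the component of $a_i$ orthogonal to the vectors indexed by $J_2$. Project $X-Z$ on the span of the $a_i'$ and take coordinates in this basis. The result has the form

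$$d=Y^0+\theta^0-b.$$

Here $b$ now denotes the symbols of $J_3$, $\theta^0$ is a linear function of the symbols of $J_1$, and $Y^0$ is centered Gaussian. Its covariance $C^0$ is the inverse of the Gram matrix of the $a_i'$. By construction,

$$C^0_{ii}\le R^2,\qquad\big((C^0)^{-1}\big)_{ii}\le1,\qquad E|d|_{C^0}^2\le\Delta,\qquad H(\theta^0)\le|J_1|\log\nu.$$

It remains to remove the large eigenvalues of $C^0$. Assume $\eta\le1/(2R)$, and let $k(M)$ be the number of eigenvalues exceeding $M$. We have $\int_0^\infty k(M)\,dM\le R^2n$, whereas $\int^\infty dM/(M\log M)$ diverges. Hence there is $M_1$, depending only on $\eta$ and $R$, such that $k(M)\le\alpha n$ for some $M\in[1/\eta,M_1]$.

Let $S_M$ be the span of the eigenvectors with eigenvalues exceeding this $M$, and form $C$ by lowering these eigenvalues to $M$. The eigenvalues of the inverse rise by at most $1/M$, so (20) holds.

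Enlarging the probability space, write $Y^0=Y+Y'$, where $Y$ and $Y'$ are independent Gaussian vectors with covariances $C$ and $C^0-C$. Put $d'=(C^0-C)(C^0)^{-1}d$. Let $\xi$ be Gaussian in $S_M$, independent of everything else, with variance $M/\nu^2$ in each direction. Define

$$\theta=\theta^0+Y'-d'+\xi.$$

The last three terms lie in $S_M$. So $\theta$ lies in a fixed subspace of dimension at most $|J_1|+\alpha n$, which is at most $2\alpha n$ for large $\nu$. Also

$$Y+\theta-b=C(C^0)^{-1}d+\xi.$$

Since $|C(C^0)^{-1}d|_C\le|d|_{C^0}$ and $E|\xi|_C^2\le\alpha n/\nu^2$, this proves (21).

Finally, $Y'$ is independent of $Y$, and $\xi$ is independent of all the other variables. The chain rule therefore gives

$$I(Y;\theta)\le H(\theta^0)+I(d';\xi-d').$$

If $k=k(M)$ is zero, the last term vanishes. Otherwise let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $C^0$ exceeding $M$. Write $\lambda_j\Delta_j'$ for the second moment of $d$ in the $j$th eigendirection, so that $\sum\Delta_j'\le3n/\nu^2$. The components of $d'$ are no larger in modulus than those of $d$. The capacity formula for the Gaussian channel [4] and Jensen's inequality give

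$$I(d';\xi-d')\le\frac12\sum_j\big[\log\lambda_j+\log(1+\nu^2\Delta_j')\big]\le k\log\frac{2Rn}k\le\alpha n\log\frac{2R}\alpha\le4\eta n,$$

where the last step is (23). With (30), this proves (22).
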